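# AN ELEMENTARY PROOF OF REACT ADAPTATION IN CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a sample from a $p$-variate normal distribution with mean $\mu$ and covariance matrix $\Sigma$. Beran's REACT estimator whitens the sample mean with a covariance estimator $\hat\Sigma$ and then applies the monotone shrinkage that has least estimated risk. His main theorem concerns $p\to\infty$ with bounded signal-to-noise ratio and suitably consistent $\hat\Sigma$. It states that the estimator attains the risk of the best monotone shrinkage and is asymptotically minimax over certain ellipsoids. We give a short, self-contained proof that uses no empirical process theory, no martingale inequality and no appeal to Pinsker's theorem. The covariance estimator need only make $\Sigma^{-1/2}\hat\Sigma^{1/2}$ converge to the identity in mean square operator norm, uniformly over the means considered. This is weaker than the original assumption. The proof also bypasses an intermediate limit in the original argument that can fail under the original assumption.

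## 1. INTRODUCTION

Shrinkage can greatly reduce the quadratic risk of a normal sample mean in high dimensions (Stein [8]). For uncorrelated noise, Beran and Dümbgen [3] showed that a whole monotone sequence of shrinkage factors can be selected by minimizing estimated risk. Beran [2] extended the method to noise whose covariance matrix must be estimated. This paper gives an elementary proof of the main result of [2].

Let $x_1,\dots,x_n$ be independent $N_p(\mu,\Sigma)$ vectors with average $\bar x$, where $\Sigma$ is positive definite. An estimator $\hat\mu$ has loss

$$L_{n,p}(\hat\mu,\mu,\Sigma)=(n/p)(\hat\mu-\mu)'\Sigma^{-1}(\hat\mu-\mu) \tag{1}$$

and risk $R_{n,p}=\mathrm E L_{n,p}$. Products and powers of vectors are taken coordinatewise. We write $\operatorname{ave}(x)=p^{-1}\sum_i x_i$ and use the normalized norm $\|x\|^2=\operatorname{ave}(x^2)$. The operator norm of a matrix is $\|\cdot\|_{\rm op}$.

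Fix an orthogonal matrix $U$ and put $\xi=n^{1/2}U'\Sigma^{-1/2}\mu$. With $\mathcal F_M=\{f\in[0,1]^p: f_1\ge\dots\ge f_p\}$, define

$$\rho(f,\xi^2)=\operatorname{ave}[f^2+(1-f)^2\xi^2],\qquad \tau_M(\xi^2)=\min_{f\in\mathcal F_M}\rho(f,\xi^2)\in[0,1]. \tag{2}$$

Given a positive definite estimator $\hat\Sigma$, let

$$\hat z=n^{1/2}U'\hat\Sigma^{-1/2}\bar x,\qquad \hat\rho(f)=\operatorname{ave}[f^2+(1-f)^2(\hat z^2-1)], \tag{3}$$

and let $\hat f_M$ be a measurable minimizer of $\hat\rho$ over $\mathcal F_M$. The candidate estimators and the REACT estimator are

$$\hat\mu(f,\hat\Sigma)=\hat\Sigma^{1/2}U\operatorname{diag}(f)U'\hat\Sigma^{-1/2}\bar x,\qquad \hat\mu_M=\hat\mu(\hat f_M,\hat\Sigma). \tag{4}$$

The central assertion of [2] is that, for every $r>0$ and suitably consistent $\hat\Sigma$,

$$\lim_{n,p\to\infty}\ \sup_{\|\xi\|^2\le r}\,|R_{n,p}(\hat\mu_M,\mu,\Sigma)-\tau_M(\xi^2)|=0. \tag{5}$$

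We prove (5), with the accompanying loss convergence and asymptotic minimaxity, whenever $\hat V=\Sigma^{-1/2}\hat\Sigma^{1/2}$ satisfies $\mathrm E\|\hat V-I_p\|_{\rm op}^2\to0$ uniformly over the same means. Unlike [2], we assume neither independence of $\hat\Sigma$ and $\bar x$ nor any moment of $\hat V^{-1}$.

The proof in [2] has three ingredients: empirical process bounds from [3], a comparison in expectation between the losses under $\hat\Sigma$ and under $\Sigma$ for all candidates at once, and two minimax theorems of Pinsker [7]. For known diagonal covariance there is a shorter substitute for the first ingredient, namely summation by parts followed by a martingale maximal inequality (see Li [5] and Xie, Kou and Brown [9]). Ma, Foster and Stine [6] give related oracle inequalities for the monotone estimator when the variance is known and the means are Gaussian. Those results do not cover an estimated covariance matrix. The present proof replaces all three ingredients.

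* **Estimated covariance.** The inequality $\hat\rho(\hat f_M)\le\hat\rho(1,\dots,1)$ forces $\|(1-\hat f_M)\hat z\|^2\le2$ for every sample and every $\hat\Sigma$. Because of this bound, convergence in probability is all that has to be proved. This is the main simplification, and we have not seen it used for this problem.
* **Uniformity in $f$.** We keep the summation by parts of [5, 9] and finish with Cauchy–Schwarz, through a discrete form of the classical bound $\sup g^2\le2\int|gg'|$ for a function vanishing at an endpoint. This yields a slower rate than a martingale inequality would, but the theorem asserts no rate.
* **Minimax bound.** Under the uniform prior on a sphere, the Bayes estimate lies on the line through the observation. It is therefore enough to compute the distance from the mean to that line. This geometry is due to Stein [8] and was developed by Beran [1]; see also Brown and Zhao [4].

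Section 2 shows by example why the covariance step of [2] needs replacing. Section 3 states the theorems, and Section 4 proves them.

## 2. A COVARIANCE EXAMPLE

Let $|\cdot|$ denote the unnormalized Euclidean norm of a vector or matrix. The assumption made in [2] is the following.

**Condition C.** *$\hat\Sigma$ is independent of $\bar x$ and, for each $r>0$,*

$$\lim_{n,p\to\infty}\ \sup_{\|\xi\|^2\le r}\ \mathrm E\big[\,|\hat V-I_p|^2+|\hat V^{-1}-I_p|^2\,\big]=0. \tag{6}$$

The main result is deduced there from display (26) of that paper. The display asserts that, under Condition C, the expected supremum over $\mathcal F_M$ of $|L_{n,p}(\hat\mu(f,\hat\Sigma),\mu,\Sigma)-\rho(f,\xi^2)|$ tends to zero. However, the loss of a candidate involves $\hat V$ and $\hat V^{-1}$ together, while (6) controls them only separately.

Take $n,p\ge2$ and $\Sigma=U=I_p$, and let $e_i$ be the coordinate vectors. Let $K$ be the symmetric matrix that multiplies $e_1+e_2$ by $p$, multiplies $e_1-e_2$ by $1/p$, and fixes $e_3,\dots,e_p$. Set $\hat\Sigma=K^2$ on an event of probability $p^{-5/2}$ determined by $x_1-x_2$, and set $\hat\Sigma=I_p$ otherwise. Then $\hat\Sigma$ is independent of $\bar x$. Condition C holds because $|K-I_p|^2=|K^{-1}-I_p|^2\le p^2$.

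For $\mu=0$ and $f=e_1\in\mathcal F_M$ we have $\rho(f,\xi^2)=1/p$. Yet

$$R_{n,p}(\hat\mu(e_1,\hat\Sigma),0,I_p)\ \ge\ p^{-5/2}\,p^{-1}\,|Ke_1|^2\,|K^{-1}e_1|^2\ \ge\ p^{1/2}/4, \tag{7}$$

since $|Ke_1|^2=|K^{-1}e_1|^2=(p^2+p^{-2})/2$. Thus Condition C does not imply display (26) of [2]. The conclusions about $\hat\mu_M$ are nevertheless true, because the selected candidate has a bounded residual.

## 3. MINIMAXITY AND ADAPTATION

Limits are taken along any sequence of pairs $(n,p)$ with $p\to\infty$ for which the stated conditions hold. The nonrandom matrices $\Sigma$ and $U$ may vary along the sequence. Theorems 1, 3 and 4 carry the same numbers as their counterparts in [2].

**3.1. The Oracle Bound.** Write

$$z=n^{1/2}U'\Sigma^{-1/2}\bar x=\xi+\varepsilon,\qquad \varepsilon\sim N_p(0,I_p). \tag{8}$$

The loss (1) equals $\|\hat\xi-\xi\|^2$, where $\hat\xi=n^{1/2}U'\Sigma^{-1/2}\hat\mu$. The candidate $\hat\mu(f,\Sigma)$ corresponds to $\hat\xi=fz$ and has risk $\rho(f,\xi^2)$. If $\tilde f_M$ attains the minimum in (2), then the oracle estimator $\hat\mu(\tilde f_M,\Sigma)$ has risk $\tau_M(\xi^2)$. For $r>0$ and $b\in[0,1]$, let

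$$D(r,b)=\{\mu:\ \|\xi\|^2\le r\ \text{ and }\ \xi_i=0\text{ for } i>bp\}. \tag{9}$$

**Theorem 1.** *Let $r>0$ and $b\in[0,1]$. Then*

$$\lim_{p\to\infty}\ \sup_{\mu\in D(r,b)}R_{n,p}(\hat\mu(\tilde f_M,\Sigma),\mu,\Sigma)=\frac{rb}{r+b} \tag{10}$$

*and*

$$\lim_{p\to\infty}\ \inf_{\hat\mu}\sup_{\mu\in D(r,b)}R_{n,p}(\hat\mu,\mu,\Sigma)=\frac{rb}{r+b}. \tag{11}$$

*The infimum is over all estimators, including those that use $\Sigma$, $r$ and $b$.*

**3.2. Attaining the Bound.** The operator norm is at most the Euclidean matrix norm, so Condition C implies the following.

**Condition C₀.** *For each $r>0$,*

$$\lim_{n,p\to\infty}\ \sup_{\mu\in D(r,1)}\mathrm E\|\hat V-I_p\|_{\rm op}^2=0. \tag{12}$$

Abbreviate $L(f)=L_{n,p}(\hat\mu(f,\hat\Sigma),\mu,\Sigma)$ and put

$$\Delta_\rho=\sup_{f\in\mathcal F_M}|\hat\rho(f)-\rho(f,\xi^2)|,\qquad \Delta_L=\sup_{f\in\mathcal F_M}|L(f)-\rho(f,\xi^2)|. \tag{13}$$

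**Theorem 2.** *Under Condition C₀, for all $r>0$ and $t>0$,*

$$\lim_{n,p\to\infty}\ \sup_{\mu\in D(r,1)}\mathrm P(\Delta_\rho+\Delta_L>t)=0. \tag{14}$$

The next two theorems are the main result.

**Theorem 3.** *Under Condition C₀, for all $r>0$,*

$$\lim_{n,p\to\infty}\ \sup_{\mu\in D(r,1)}\mathrm E|T-\tau_M(\xi^2)|=0 \tag{15}$$

*when $T$ is the loss of $\hat\mu_M$, the loss of $\hat\mu(\tilde f_M,\Sigma)$, or the estimated risk $\hat\rho(\hat f_M)$.*

**Theorem 4.** *Under Condition C₀, for all $r>0$ and $b\in[0,1]$,*

$$\lim_{n,p\to\infty}\ \sup_{\mu\in D(r,1)}|R_{n,p}(\hat\mu_M,\mu,\Sigma)-R_{n,p}(\hat\mu(\tilde f_M,\Sigma),\mu,\Sigma)|=0 \tag{16}$$

*and*

$$\lim_{n,p\to\infty}\ \sup_{\mu\in D(r,b)}R_{n,p}(\hat\mu_M,\mu,\Sigma)=\frac{rb}{r+b}. \tag{17}$$

Limit (16) is (5). Limits (11) and (17) together say that $\hat\mu_M$ is asymptotically minimax on every $D(r,b)$.

The last theorem is not needed for these conclusions. It recovers display (27) of [2] and gives a corrected form of display (26). Its first part also shows that, under Condition C, limit (15) holds for $T=\hat\rho(\tilde f_M)$.

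**Theorem 5.** *Under Condition C, $\mathrm E\Delta_\rho\to0$ uniformly on $D(r,1)$ for each $r>0$. The same is true of $\mathrm E\Delta_L$ if, in addition,*

$$\lim_{n,p\to\infty}\ \sup_{\mu\in D(r,1)}\mathrm E\big[\|\hat V-I_p\|_{\rm op}^2\,\|\hat V^{-1}\|_{\rm op}^2\big]=0. \tag{18}$$

## 4. PROOFS

Uniformity over $\mathcal F_M$ comes from one inequality.

**Lemma.** *Let $Y_1,\dots,Y_p$ be uncorrelated, with mean zero and $\mathrm E\|Y\|^2\le v$. Then*

$$\mathrm E\sup_{0\le w_1\le\dots\le w_p\le1}[\operatorname{ave}(wY)]^2\le 2v\,p^{-1/2}. \tag{19}$$

**Proof.** Put $S_k=\sum_{i\ge k}Y_i$ and $w_0=0$. The sum $\sum_i w_iY_i=\sum_k(w_k-w_{k-1})S_k$ is at most $\max_k|S_k|$ in absolute value. Telescoping gives

$$S_k^2=\sum_{i\ge k}(2S_iY_i-Y_i^2)\le2\sum_{i=1}^p|S_iY_i|.$$

Each $\mathrm ES_i^2$ is at most $pv$, so Cauchy–Schwarz yields $\mathrm E\max_kS_k^2\le2(p^2v)^{1/2}(pv)^{1/2}$. Divide by $p^2$. ∎

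**Proof of Theorem 1.** If $b=0$, then $\mu=0$ and both limits are trivial. Otherwise let $k=\lfloor bp\rfloor$, which is eventually positive, and let $\beta=k/p\to b$.

Take $f_i=r/(r+\beta)$ for $i\le k$ and $f_i=0$ for $i>k$. This $f$ lies in $\mathcal F_M$, does not depend on $\mu$, and satisfies $\rho(f,\xi^2)\le r\beta/(r+\beta)$ on $D(r,b)$. When $\xi_i^2=r/\beta$ for all $i\le k$, equality holds and $f$ minimizes each term of $\rho$. This proves (10) and the upper bound in (11).

For the lower bound, give $\xi$ the uniform prior on the sphere $\|\xi\|^2=r$ in the span of the first $k$ coordinate vectors. Let $y$ be the projection of $z$ on that span. Given the sample, the posterior density on the sphere is proportional to $\exp(\xi'y)$. It is symmetric about the line through $y$, so the Bayes estimate, which is the posterior mean, lies on that line. Every estimator therefore has maximum risk at least

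$$\mathrm E\min_{c\in\mathbb R}\|cy-\xi\|^2=\mathrm E\left[r-\frac{[\operatorname{ave}(\xi y)]^2}{\|y\|^2}\right]. \tag{20}$$

Given $\xi$, the variables $\operatorname{ave}(\xi y)$ and $\|y\|^2$ have means $r$ and $r+\beta$, and variances at most $(2+4r)/p$. The integrand in (20) lies in $[0,r]$, so its expectation tends to $r-r^2/(r+b)=rb/(r+b)$. ∎

A limit holds uniformly on $D(r,1)$ if it holds along every sequence of means chosen from these sets. Fix such a sequence for the remaining proofs.

**Proof of Theorem 2.** Let $W=U'\hat VU$ and $\delta=\|W-I_p\|_{\rm op}$. Then $z=W\hat z$ and $\mathrm E\delta^2\to0$. With $h=1-f$, the candidate $\hat\mu(f,\hat\Sigma)$ corresponds to $\hat\xi=W(f\hat z)=z-W(h\hat z)$. Hence

$$\hat\rho(f)=1-2\operatorname{ave}(h)+\|h\hat z\|^2,\qquad L(f)=\|\varepsilon-W(h\hat z)\|^2. \tag{21}$$

The norms $\|\varepsilon\|$ and $\|z\|$ are bounded in probability. So is $\|\hat z\|$, because $\|\hat z-z\|\le\delta\|\hat z\|$ gives $\|\hat z\|\le2\|z\|$ when $\delta\le1/2$. Both $h\hat z$ and $W(h\hat z)$ lie within $2\delta\|\hat z\|=o_P(1)$ of $hz$. Thus, uniformly in $f$,

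$$\begin{aligned}\hat\rho(f)&=1-2\operatorname{ave}(h)+\operatorname{ave}(h^2z^2)+o_P(1),\\ L(f)&=\operatorname{ave}(\varepsilon^2)-2\operatorname{ave}(h\,\varepsilon z)+\operatorname{ave}(h^2z^2)+o_P(1).\end{aligned} \tag{22}$$

The weights $1$, $h$ and $h^2$ are nondecreasing vectors in $[0,1]^p$. Each of $\varepsilon^2$, $\varepsilon z$ and $z^2$ has independent components with average variance at most $2+4r$. By the Lemma, we may replace these three vectors in (22) by their means $1$, $1$ and $1+\xi^2$, at a cost that is $o_P(1)$ uniformly in $f$. Up to $o_P(1)$, both lines then equal

$$1-2\operatorname{ave}(h)+\operatorname{ave}[h^2(1+\xi^2)]=\rho(f,\xi^2).\qquad∎$$

**Proof of Theorem 3.** Write $\tau=\tau_M(\xi^2)$. The oracle loss $\|\tilde f_Mz-\xi\|^2$ has mean $\tau$ and variance at most $(2+4r)/p$, which settles that case. For the other two, note that

$$|\hat\rho(\hat f_M)-\tau|\le\Delta_\rho,\qquad |L(\hat f_M)-\hat\rho(\hat f_M)|\le\Delta_\rho+\Delta_L.$$

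So $T-\tau\to0$ in probability, by Theorem 2.

To pass to expectations, put $\hat h=1-\hat f_M$ and compare $\hat f_M$ with no shrinkage. By (21),

$$\|\hat h\hat z\|^2-1\ \le\ \hat\rho(\hat f_M)\ \le\ \hat\rho(1,\dots,1)=1. \tag{23}$$

Thus $|\hat\rho(\hat f_M)|\le1$ and $\|\hat h\hat z\|^2\le2$. By (21) again,

$$0\le L(\hat f_M)\le2\|\varepsilon\|^2+4(1+\delta)^2, \tag{24}$$

and the right side tends to $6$ in $L^1$. In both cases, therefore, $T\ge-1$ and $\mathrm E(T-6)_+\to0$. Bounded convergence gives $\mathrm E|\min(T,6)-\tau|\to0$, and (15) follows. ∎

**Proof of Theorem 4.** The oracle risk is $\tau$, and $|R_{n,p}(\hat\mu_M,\mu,\Sigma)-\tau|\le\mathrm E|L(\hat f_M)-\tau|$. So Theorem 3 gives (16). Since $D(r,b)\subset D(r,1)$, limits (16) and (10) give (17). ∎

**Proof of Theorem 5.** By Theorem 2, only uniform integrability needs checking, and finitely many terms of the sequence may be discarded. From (21) and the bound that follows it,

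$$\Delta_\rho\le1+r+(\|z\|+\|\hat z-z\|)^2,\qquad \Delta_L\le1+r+(\|\varepsilon\|+\|z\|+2\delta\|\hat z\|)^2.$$

The variables $\|\varepsilon\|^2$ and $\|z\|^2$ have bounded second moments. By independence and (6),

$$\mathrm E\|\hat z-z\|^2\le(1+r)\,\mathrm E\|\hat V^{-1}-I_p\|_{\rm op}^2\to0,$$

so $\Delta_\rho$ is uniformly integrable. Under (18), independence also gives

$$\mathrm E[\delta^2\|\hat z\|^2]\le(1+r)\,\mathrm E[\delta^2\|\hat V^{-1}\|_{\rm op}^2]\to0,$$

so $\Delta_L$ is uniformly integrable as well. ∎
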